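# A Unique Normal Form for Tensor Trains under Bounded Local Groups, Finite or Unitary

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tensor trains (or matrix product states) have a unique normal form once a basis is fixed on every mode. In entanglement theory, and in several kinds of decision diagrams, two tensors count as the same when they differ by local changes of basis.

We give a unique normal form up to such changes in two settings: local unitaries on modes of bounded dimension, and finite local groups of bounded order over any field. The form has minimal ranks. It is computed deterministically, together with the group of local symmetries of the tensor, in a number of operations polynomial in the size of the train. The ranks are unrestricted, and neither genericity nor translation invariance is assumed. In the unitary setting we count exact real operations and root extractions. Over a fixed finite field the bound is ordinary polynomial time.

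In particular, for bounded mode dimension, local unitary equivalence of matrix product states is decidable with polynomially many exact operations, and isomorphism of tensor trains over a fixed finite field is in P.

## 1 Introduction

A tensor train stores a tensor with $d$ modes as a chain of $d$ small tensors [15, 16]. One tensor has many trains, since the basis on each inner wire is arbitrary. Vilmart [19] recently removed this freedom over every field, with a unique normal form reachable in polynomially many field operations. As with reduced binary decision diagrams, equal objects then have equal representations.

A second freedom lies on the outer wires. Two quantum states have the same entanglement when $T'=(g_1\otimes\dots\otimes g_d)T$ for some unitaries $g_k$, and the solutions for $T'=T$ are the on-site symmetries of the state. With invertible matrices, the same equation defines tensor isomorphism [5]. Decision diagrams can become exponentially smaller when nodes related by local Pauli matrices are merged [20]. The normal form of [19] does not detect any of these equivalences.

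Kraus [8] gave a standard form under local unitaries, which is unique for qubit states having no maximally mixed one-qubit marginal (see also [14]). For the other states, her method leaves a system of equations in up to $\lceil d/2\rceil$ unknown unitaries. It also works on the full tensor, which has $2^d$ entries. For matrix product states, local symmetries and transformations have been characterised in the normal, translation-invariant case [17, 6]. Lami and Collura [9] search for Pauli symmetries by biased sampling, and assess its success numerically. Local unitary equivalence of graph states was recently shown to be in P [21], but graph states and small tensor trains are incomparable classes. To our knowledge, no polynomial algorithm was known for general tensor trains, even on qubits.

*We give a unique normal form for tensor trains up to local unitaries of bounded dimension, and up to finite local groups of bounded order over any field. The form and the full local symmetry group are computed with polynomially many exact operations, whatever the ranks.* The precise statement is Theorem 16, and the operations are listed in Definition 3.

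The algorithm is a single sweep. At each cut, it puts the span of the slices of the tensor in canonical position, and remembers the stabiliser of that space. This leaves an orbit problem in a space of polynomial dimension, for a group that still involves all the modes already visited.

We solve that problem by divide and conquer, following Luks [10] and Babai and Luks [1]. Over finite fields, stabilisers of subspaces were computed in this way by Luks [11] and by Luks and Miyazaki [12]. Section 3.2 adapts their approach to canonical forms and arbitrary fields. Tori are handled by integer linear algebra, as in [4].

Unitary groups bring a further obstacle. A connected group such as $SU(2)^q$ can act irreducibly, and then there is nothing to divide. General real algebraic methods cost quasi-polynomial time there, since $q$ can be logarithmic. We use the familiar fact that a pure state cannot be maximally mixed on most of its parties. Applied again and again to its own output, it produces a covariant of polynomial size that breaks the symmetry of a bounded number of factors (Lemma 13).

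Section 2 fixes the objects and the cost model. Section 3 solves the orbit problems, Section 4 builds the normal form, and Section 5 draws the consequences. Proofs omitted from the text are in the appendix.

## 2 Tensor Trains and Local Groups

### 2.1 Slices

**Definition 1.** A *tensor train* for $T\in F^{n_1}\otimes\dots\otimes F^{n_d}$ consists of matrices $C_k[i]\in F^{r_{k-1}\times r_k}$, with $r_0=r_d=1$, such that
$$T[i_1,\dots,i_d]=C_1[i_1]\cdots C_d[i_d].$$
The $C_k$ are its *cores* and the $r_k$ its *ranks*. The $k$-th *slice space* $W_k(T)\subseteq F^{n_{k+1}}\otimes\dots\otimes F^{n_d}$ is the span of the tensors $T[i_1,\dots,i_k]$.

Let $n$ bound the $n_k$ and let $r$ bound the $r_k$. For $T\ne0$, the space $W_0$ is the line through $T$, and $W_d=F$.

A *local group* is a product $G=G_1\times\dots\times G_d$ with $G_k\le GL_{n_k}(F)$, acting by $g_1\otimes\dots\otimes g_d$. We write $G_{>k}$ and $g_{>k}$ for the last $d-k$ factors. For a space $U$ of tensors, let $\partial U$ be the span of all slices $u[i]$ along the first mode, with $u\in U$.

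**Lemma 2.**

1. $\partial W_{k-1}=W_k$. In particular $W_{k-1}\subseteq F^{n_k}\otimes W_k$.
2. $\partial(fU)=f_{>k}\,\partial U$ for $f\in G_k\times G_{>k}$. In particular $W_k(gT)=g_{>k}W_k(T)$.
3. Every train has $r_k\ge\dim W_k$. If equality holds for all $k$, the last $d-k$ cores contract to a basis of $W_k$. The rows of $(C_k[0]\mid\dots\mid C_k[n_k-1])$ then express the basis of $W_{k-1}$ in that of $F^{n_k}\otimes W_k$.

The usual reduction reaches $r_k=\dim W_k$ in polynomially many field operations [15, 19].

### 2.2 The two settings

**Definition 3.**

- In the *finite setting*, we fix a field $F$ and an integer $c\ge2$. Each $G_k$ has order at most $c$ and is given as a list of matrices. An operation is an arithmetic operation in $F$, or a comparison for an arbitrary fixed total order on the set $F$.
- In the *unitary setting*, $F=\mathbb C$. We fix $n$ and a finite list of closed subgroups of $U(1),\dots,U(n)$, from which each $G_k$ is taken. An operation is a real arithmetic operation, a comparison, the extraction of the roots of a univariate polynomial given by its coefficient list, or the extraction of a principal $\ell$-th root with $\ell$ written in binary.

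In both settings, discrete computations are counted in bit operations. *Time* means the total number of operations. Constants and exponents may depend on the fixed data.

There is no floor function on the reals. For finite $F$, polynomial time has its usual meaning. In the finite setting we put $e=c!$ and assume that $t^e-1$ splits in $F$. This costs a fixed finite extension of scalars, which changes neither orbits nor stabilisers.

A *description* of a finite group $H\le G$ is a list of generators. In the unitary setting, all subgroups are closed and $H^0$ denotes the identity component. A description is then a basis of the Lie algebra $\mathfrak h$, and a list of elements, still called generators, that generate $H$ together with $H^0$. An action is given by a polynomial-time procedure that evaluates it on elements of $H$ and, where relevant, of $\mathfrak h$.

## 3 Canonisation

### 3.1 Chaining and branching

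We store vectors by their coordinates and subspaces by their reduced row-echelon bases. Both can then be compared lexicographically. All procedures in Sections 3 and 4 are deterministic.

**Definition 4.** Let $H$ act on $X$. A procedure *canonises* $x\in X$ if it returns some $h\in H$ and a description of $\operatorname{Stab}_H(hx)$, in such a way that $hx$ and this description are the same for all inputs in the orbit of $x$.

The output may depend on the description of $H$. This is why we ask for the returned description to be canonical as well: the next call will depend on it.

**Lemma 5.**

1. *(Chaining.)* Let $\varphi:X\to Y$ be equivariant. Suppose that canonising $\varphi(x)$ under $H$ returns $h$ and $K$, and that canonising $hx$ under $K$, within its fibre, returns $h'$ and $K'$. Then returning $h'h$ and $K'$ canonises $x$ under $H$.
2. *(Branching.)* Let $H_1\le H$ have finite index $\ell$, with a known description and known coset representatives. Then one canonisation under $H$ reduces to $2\ell$ canonisations under $H_1$.

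Branching multiplies the work, so within a recursion it has to buy a substantial drop in dimension. Below, $m\ge2$ is a sufficiently large constant, and $V$ is a representation of $H$ of dimension $D$.

**Definition 6.** A *splitting* of $V$ is a subgroup $H_1\le H$ with an $H_1$-invariant subspace $0\neq V_1\neq V$, such that either $H_1=H$, or
$$[H:H_1]\le m\quad\text{and}\quad D/m\le\dim V_1\le D-D/m .$$

**Lemma 7.** Consider a recursion that stops in dimension at most $1$. Suppose that every non-terminal call chooses a splitting and makes pairs of calls of dimensions $\dim V_1$ and $D-\dim V_1$: one pair if $H_1=H$, and at most $2m$ pairs otherwise. Then there are $D^{O(1)}$ calls in total.

### 3.2 Finite groups

The product structure of $G$ makes splittings easy to find.

**Lemma 8.** In the finite setting, if $H\le G$ and $D\ge2$, a splitting of $V$ can be found in polynomial time.

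**Proposition 9.** In the finite setting, points of affine spaces and subspaces of linear representations can be canonised under any $H\le G$, in time polynomial in $d$, the dimension and the length of the description.

### 3.3 Unitary groups

Write $H^0=SZ$, where $S$ is connected and semisimple with Lie algebra $\mathfrak s$, and $Z$ is the connected centre of $H^0$. The first lemma is a form of Jordan's theorem, applied to each mode.

**Lemma 10.** There is a constant $J$ with the following property. From a description of $H\le G$, one can compute in polynomial time homomorphisms $\pi_1,\dots,\pi_d$ from $H$ to groups of order at most $J$, all trivial on $H^0$, whose common kernel is $N=SB$. Here $B$ is the centraliser of $S$ in $N$, and it is abelian. A factorisation $x=sb$ of any $x\in N$ can be computed in polynomial time.

The group $B$ may contain very large finite cyclic groups, whose orders we need to control. For $\Delta\geq 2$, say that $H$ *has degree $\Delta$* if it is a union of connected components of a subset of $\prod_kU(n_k)$ defined by polynomial equations of degree at most $\Delta$. The variables are the real and imaginary parts of the matrix entries. A representation *has degree $\Delta$* if its matrix coefficients are restrictions of polynomials of degree at most $\Delta$ in these variables.

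If $H$ has degree $\Delta$, so do its open subgroups, and so do the stabilisers of vectors in its representations of degree $\Delta$. Compact matrix groups are real algebraic, so $G$ has bounded degree.

In the rest of this section, $V$ is unitary, and $H$ and $V$ have degree $\Delta$. "Polynomial" refers to $d$, $D$, $\log\Delta$ and the length of the description.

**Lemma 11.** One can do the following in polynomial time.

1. Shorten a description of $H$ to one with $O(d)$ generators.
2. Given a membership test for an open subgroup of polynomial index, compute a description of it and coset representatives.
3. Canonise vectors when $D=1$.

Splittings now exist except in one case.

**Lemma 12.** If $V$ is reducible under $S$, a splitting of $V$ can be found in polynomial time.

In the remaining case we cannot lower the dimension of the space, so we lower that of the group.

**Lemma 13.** Suppose that $D\ge2$, that $V$ is irreducible under $S$, and that $0\ne v\in V$. In polynomial time one can compute a unitary representation $E$ of $H$ and an equivariant map $\varphi:V\to E$, both depending on $v$ only through its orbit, such that:

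1. $\varphi(v)$ is not fixed by $S$;
2. $E$ has dimension $D^{O(1)}$ and degree $D^{O(1)}\Delta$;
3. vectors of $E$ can be canonised under $H$ in polynomial time.

To prove it, we view $V$ as a tensor product and trace out a fixed fraction of the factors of $vv^*$. The result has too small a rank to be invariant. We regard one of its irreducible components as a new vector, and repeat. The number of factors falls geometrically while the weights only double, which keeps the dimension polynomial.

**Proposition 14.** In the unitary setting, vectors and subspaces of $V$ can be canonised under $H$ in polynomial time.

*Proof.* A subspace is replaced by its orthogonal projector, a vector of $\operatorname{End}(V)$. So consider a vector $v$. If $v=0$ there is nothing to do, and if $D=1$ we use Lemma 11.

As long as $V$ is irreducible under $S$, we chain along the map of Lemma 13. This replaces $H$ by a group of smaller dimension, so it happens at most $n^2d$ times in a row. It makes no recursive call.

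Lemma 12 then gives a splitting. If $H_1\ne H$ we branch. We chain along the orthogonal projection onto $V_1$, which makes one recursive call on $V_1$ and one on $V_1^\perp$. By Lemma 7 there are polynomially many calls.

We recurse only on subspaces of $V$, which keep their degree. Hence every group encountered has degree $D^{O(1)}\Delta$. We shorten each description as it is produced, so every call takes polynomial time. ∎

## 4 The Normal Form

### 4.1 The sweep

As in [19], we introduce the normal form through the algorithm that computes it. The zero tensor is detected by reduction, and is given the null train and the stabiliser $G$.

> **Algorithm 1: Normal form under a local group**
>
> **Data:** a train for $T\ne0$, and the group $G$.
>
> 1. Reduce the train to minimal ranks. Set $W_d^*=F$ and $H_d=1$, and let $g$ be the empty tuple.
> 2. For $k$ from $d$ down to $1$:
>    - Let $H=G_k\times H_k$ act on $V=F^{n_k}\otimes W_k^*$, and set $U=(1,g)\,W_{k-1}(T)\subseteq V$.
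>    - Canonise $U$ under $H$. Call the results $h$ and $H_{k-1}$.
>    - Set $g\leftarrow h\cdot(1,g)$ and $W^*_{k-1}=hU$.
>    - Give $W^*_{k-1}$ its reduced row-echelon basis in $V$, orthonormalised by Gram–Schmidt in the unitary setting. Let these vectors be the rows of $(C_k^*[0]\mid\dots\mid C_k^*[n_k-1])$.
> 3. Canonise the vector $gT$ of the line $W_0^*$ under $H_0$, with results $h$ and $K$. Set $g\leftarrow hg$, and multiply $C_1^*$ by the coordinate of $gT$.
>
> **Result:** $\mathrm{NF}(T)=(C_1^*,\dots,C_d^*)$, the element $g$ and the group $K$.

A later step may change $g$ on modes already visited. It does so only within $H_k$, so the cores already written remain valid.

**Example 15.** Take $G=U(2)^d$ with $d\ge3$, and $T=a|0\cdots0\rangle+b|1\cdots1\rangle$ with $|a|>|b|>0$. The space $W_{d-1}=\mathbb C^2$ has stabiliser $U(2)$. For $1\le k\le d-2$, the space $W_k$ is spanned by $|0\cdots0\rangle$ and $|1\cdots1\rangle$, which are its only product vectors up to scalars. Its stabiliser therefore consists of the tuples that are all diagonal or all antidiagonal. Only at the first core does $|a|\ne|b|$ exclude the second kind. The stabiliser of $T$ consists of the diagonal tuples with $\prod_k(g_k)_{00}=\prod_k(g_k)_{11}=1$. The algorithm computes conjugates of these groups.

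### 4.2 Uniqueness

**Theorem 16.** In either setting of Definition 3, Algorithm 1 runs in time polynomial in $d$, $n$ and $r$. It returns an element $g\in G$, a train $\mathrm{NF}(T)$ of minimal ranks for $gT$, and a description of $\operatorname{Stab}_G(gT)$. Moreover, $\mathrm{NF}(T)=\mathrm{NF}(T')$ core by core if and only if $T'\in GT$.

*Proof.* We show by downward induction on $k$ that, once $W_k^*$ has been computed:

- (a) $gW_k(T)=W_k^*$;
- (b) $H_k$ is the full stabiliser of $W_k^*$ in $G_{>k}$;
- (c) the cores $C^*_{k+1},\dots,C_d^*$ and the description of $H_k$ depend only on the orbit $GT$.

This is clear for $k=d$. Assume it for $k$. By (a) and Lemma 2, we have $\partial U=W_k^*$. So $U\subseteq V$, and $\partial W^*_{k-1}=h_{>k}W_k^*=W_k^*$. Claim (a) for $k-1$ holds by construction.

Suppose that $f\in G_k\times G_{>k}$ maps $U_1$ to $U_2$, where $\partial U_1=\partial U_2=W_k^*$. By Lemma 2, $f_{>k}$ stabilises $W_k^*$, so $f\in H$ by (b). Taking $U_1=U_2=W^*_{k-1}$ proves (b) for $k-1$.

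Now run the algorithm on any train for any $T'\in GT$. By (c), it reaches this step with the same basis of $V$ and the same description of $H$. Its subspace $U'$ is the image of $U$ under an element of $G_k\times G_{>k}$, which lies in $H$ by the previous paragraph. Definition 4 gives (c) for $k-1$.

Finally, an element of $G$ that maps one non-zero vector of $W_0^*$ to another lies in $H_0$. So the output of Step 3 depends only on $GT$, and $K=\operatorname{Stab}_G(gT)$. The output train represents $gT$, and its ranks $\dim W_k(gT)$ are minimal. Conversely, equal outputs give $gT=g'T'$, hence $T'\in GT$.

It remains to evaluate the actions without expanding any tensor. If $g$ maps $W_k$ to $W_k^*$, then $g_{>j}$ maps $W_j$ to $W_j^*$ for every $j\ge k$. Let $M_j$ be the matrix of this map. Then $M_d=1$, and $M_{j-1}$ is the restriction of $g_j\otimes M_j$ to $W_{j-1}$. It is obtained from the cores $C_j$ and $C_j^*$ by solving a linear system in dimension at most $nr$. The same recursion evaluates elements of $H_k$ on $W_k^*$. For an element $X$ of its Lie algebra, use $X_j\otimes1+1\otimes M_j$ instead.

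We have $\dim V\le nr$. In the unitary setting, $V$ is a subspace of the full tensor product and $H_k$ is the stabiliser of a projector, so $V$ and $H$ have degree $O(d)$. Propositions 9 and 14 now give the time bound. ∎

Omitting Step 3 gives a normal form for $T$ up to $G$ and an arbitrary non-zero scalar.

## 5 Equivalence and Symmetries

If two runs give $gT=g'T'$, the elements of $G$ that map $T$ to $T'$ form the set $g'^{-1}Kg$.

**Corollary 17.** Fix a bound on the mode dimensions. The following problems can be decided deterministically, and all their solutions described.

1. Whether two tensor trains over a fixed finite field are related by $\prod_kGL_{n_k}(F)$. This takes polynomially many bit operations.
2. Whether two matrix product states are related by local unitaries. This takes polynomially many operations of the unitary setting.
3. Whether two matrix product operators are conjugate by local unitaries, with the same cost as in 2.

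*Proof.* Apply Theorem 16. For 3, regard the operator as a train with mode dimensions $n_k^2$, and take $G_k=\{u\otimes\bar u:u\in U(n_k)\}$. ∎

A sum of $t$ product operators is a matrix product operator of rank at most $t$. Item 3 therefore covers Hamiltonians given as sums of product terms, on any interaction graph. A full tensor can be turned into a train in polynomial time, so items 2 and 3 also cover arbitrary pure and mixed states given by all their entries.

For finite groups in characteristic zero, we can also bound the bit complexity.

**Corollary 18.** Fix a number field $F$ and a finite list of finite matrix groups over $F$, from which the $G_k$ are taken. A bounded-error randomised algorithm, using polynomially many bit operations, decides whether two trains are equivalent under $G$ (exactly, or up to a scalar) and computes generators of their stabilisers.

This applies to local Clifford equivalence, and to the Pauli stabiliser group studied in [9], for states with entries in a fixed number field.

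## 6 Conclusion

Tensor trains keep a unique and efficiently computable normal form when the bases of the modes are allowed to vary, provided each local group is finite of bounded order or unitary of bounded dimension. Removing these bounds would be a major step, since every $n\times n\times n$ tensor is a train of size $O(n^3)$, and 3-tensor isomorphism [5] would follow.

The exponents we obtain are large, and we make no claim of practical efficiency. In the unitary setting we prove neither a bound on bit complexity nor numerical stability. We also leave open the groups $GL_{n_k}(\mathbb C)$, that is, SLOCC equivalence. The sweep applies to them unchanged, but our canonisation relies on an invariant inner product.

## Appendix A: General Proofs

**Proof of Lemma 2.** Item 1 is the definition. For item 2, $f_k$ replaces the slices of a tensor by invertible linear combinations of them, and $f_{>k}$ acts on each slice. For item 3, $W_k$ is the row space of the unfolding of $T$ with rows indexed by $(i_1,\dots,i_k)$. A train factors this matrix through $F^{r_k}$. When $r_k$ equals its rank, the rows of the right factor form a basis of its row space. ∎

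**Proof of Lemma 5.** Two points of the fibre over $h\varphi(x)$ lie in the same $H$-orbit exactly when they lie in the same $K$-orbit. Their stabilisers in $H$ are contained in $K$. This proves item 1.

For item 2, write $H=\bigsqcup_iH_1t_i$ with $t_1=1$. Canonise every $t_ix$ under $H_1$. The results are the canonical points of all the $H_1$-orbits in $Hx$, so the least of them, $x^*$, depends only on $Hx$.

Next canonise every $t_ix^*$ under $H_1$, obtaining elements $h_i$. Since $x^*$ is canonical under $H_1$, the run for $i=1$ describes $\operatorname{Stab}_{H_1}(x^*)$. Append those $h_it_i$ that fix $x^*$. If some $s\in H_1t_i$ fixes $x^*$, then $t_ix^*\in H_1x^*$, so $h_it_i$ fixes $x^*$ and $s(h_it_i)^{-1}\in\operatorname{Stab}_{H_1}(x^*)$. We have thus described $\operatorname{Stab}_H(x^*)$, using the input only through $x^*$. ∎

**Proof of Lemma 7.** Choose $a\ge1$ with $2m(1-1/m)^{a-1}\le1$. We show by induction that there are at most $D^a$ terminal calls. If $D_1+D_2=D$, then $D_1^a+D_2^a\le D^a$. If moreover $D_1,D_2\le(1-1/m)D$, then
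$$2m(D_1^a+D_2^a)\le2m(1-1/m)^{a-1}D^a\le D^a.$$
Every other call has at least two children. ∎

## Appendix B: Proofs for Finite Groups

The group $G$ acts faithfully on the disjoint union of the $G_k$, which has at most $cd$ points. The Schreier–Sims method [18] therefore shortens descriptions and computes pointwise stabilisers in polynomial time. It also gives generators and coset representatives for any subgroup of polynomial index with a membership test. We shorten every description as it is produced. Note that $h^e=1$ for all $h\in G$.

**Proof of Lemma 8.** Let $\rho$ be the representation. If $H$ acts by scalars, take any line. Otherwise, let $N_j$ be the subgroup of $H$ that is trivial on the first $j$ modes. Let $j\ge1$ be least such that $N_j$ acts by scalars, and pick a generator $x$ of $N_{j-1}$ with $\rho(x)$ non-scalar.

The elements $h\in H$ with $h_j=1$ form a subgroup of index at most $c$. Their commutators with $x$ lie in $N_j$. Conjugation by such an $h$ therefore multiplies $\rho(x)$ by an $e$-th root of unity. So the centraliser $H_1$ of $\rho(x)$ in $H$ has index at most $ce\le m$.

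Let $V_1$ be a non-zero eigenspace of $\rho(x)$. It is proper and $H_1$-invariant, and has at most $m$ translates under $H$. Their sum and their intersection are $H$-invariant. If one of these is proper and non-zero, return it with $H$. Otherwise the sum is $V$ and the intersection is $0$, so both the dimension and the codimension of $V_1$ are at least $D/m$. ∎

**Proof of Proposition 9.**

*The affine line.* Here $hx=\lambda(h)x+\beta(h)$. Branch to $\ker\lambda$, of index at most $e$, on which $\beta$ is a homomorphism to $(F,+)$. If $\beta=0$ we are done. Otherwise $F$ has characteristic $p\le c$. Let $b\ne0$ be the value of $\beta$ on a generator, and put
$$\varphi(x)=x^p-b^{p-1}x.$$
This map is additive with kernel $\mathbb F_pb$. It is equivariant for the translation action $\varphi\circ\beta$ on its target, whose image is $p$ times smaller than that of $\beta$.

Chain along $\varphi$, canonising $\varphi(x)$ by one recursive call. The stabiliser acts on the fibre by translations in $\mathbb F_pb$, and we finish by branching to the kernel of that action. The recursion is a single path of length at most $d\log_2c$.

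*Affine spaces.* Let $X$ have dimension $D\ge2$ and linear part $V$. Take a splitting of $V$, branch if $H_1\ne H$, and chain along $X\to X/V_1$. The fibres are affine spaces over $V_1$, so Lemma 7 applies.

*Subspaces.* For $D\le1$ every subspace is fixed. Otherwise take a splitting and branch if needed. Chain along $U\mapsto U\cap V_1$, and then along $U\mapsto(U+V_1)/V_1$. These are two recursive calls, with canonical values $U_1$ and $U_2$.

The subspaces with these two values correspond to the linear sections $\sigma:U_2\to V/U_1$ of the projection $V/U_1\to V/V_1$. Such sections form an affine space over $\operatorname{Hom}(U_2,V_1/U_1)$, of dimension at most $D^2$. The remaining group acts on it affinely, by $\sigma\mapsto h\sigma h^{-1}$. We finish by the previous case, and Lemma 7 applies again. ∎

## Appendix C: Proofs for Unitary Groups

We use the following published facts.

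- A finite subgroup of $U(n)$ has an abelian normal subgroup of index at most a constant $J_0(n)$ (Jordan).
- A compact Lie group has a finite subgroup that meets every connected component [7].
- A set defined by real equations of degree at most $\Delta$ in $\nu$ variables has at most $\Delta(2\Delta-1)^{\nu-1}$ components [13].
- Given polynomially many polynomials of polynomial degree in a bounded number of real variables, one can in polynomial time eliminate quantifiers, and find a point in each component of a semialgebraic set defined by them [2]. We call such tasks *bounded problems*.

Commutants are computed by linear algebra. Eigenspaces of their Hermitian elements decompose unitary representations into irreducibles, and decompose $\mathfrak s$ into simple ideals. A simple ideal embeds in some $\mathfrak u(n_k)$, so its dimension is at most $n^2$.

We also need to parametrise a connected compact semisimple group of bounded dimension, given its Lie algebra. Compute a root decomposition. The root subgroups generate the group, so running through them a bounded number of times gives a product equal to the whole group. The bound is uniform, as only finitely many simply connected groups occur. By Euler angles, each root subgroup is a product of three circles $\exp(\theta X)$. In any representation, the eigenvalues of $X/i$ are integers bounded by the dimension, so the circle is a Laurent polynomial in $e^{i\theta}$. Searching such a group is therefore a bounded problem.

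**Proof of Lemma 10.**

*One mode.* Let $K\le U(n_k)$ be the projection of $H$. Write $K^0=S_kZ_k$ as before, so that $S_k$ is the projection of $S$. We claim that there is an orthogonal decomposition of $\mathbb C^{n_k}$, with torus $A$ of unitaries scalar on each summand, such that:

- $K$ permutes the summands and $K^0$ preserves each of them;
- $Z_k\subseteq A$;
- $K\cap S_kA$ has index at most $J$ in $K$.

Let $C$ be the centraliser of $K^0$ in $K$. An element that acts innerly on $S_k$ and trivially on $Z_k$ lies in $S_kC$. The outer automorphism group of $S_k$ is bounded, and $K$ acts on $Z_k$ by permuting its at most $n$ weight spaces. So $S_kC$ has bounded index in $K$.

The identity component of $C$ is $Z_k$, which is central in $C$. Write $C=Z_k\Phi$ with $\Phi$ finite, and let $\Phi_0$ be an abelian normal subgroup of $\Phi$ of index at most $J_0$. Put $f=J_0!$. The $f$-th powers of elements of $C$ lie in the abelian group $Z_k\Phi_0$. They include $Z_k$, commute with $K^0$, and are permuted by $K$. Their common eigenspaces therefore satisfy the first two conditions. Since $\Phi_0$ is generated by at most $n$ elements, $[C:C\cap A]\le J_0f^n$. This gives the third.

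To find such a decomposition, take as unknowns its projectors and unitaries $y_1=1,y_2,\dots,y_J$. Impose the first two conditions on the generators and the Lie algebra of $K$. Require also that each generator permute the set of cosets $y_iS_kA$. After eliminating quantifiers separately for each generator, this is a bounded problem, and any solution satisfies the claim. Call the resulting torus $A_k$. Let $\pi_k$ be the map from $H$ to $K/(K\cap S_kA_k)$. Evaluating it is again a bounded problem.

*The kernel.* Let $x\in N$, and let $\mathfrak a$ be a simple ideal of $\mathfrak s$, embedded in mode $k$. As $x_k\in S_kA_k$ acts innerly on $S_k$, the ideals $\mathfrak a$ and $x\mathfrak ax^{-1}$ have the same non-abelian image in that mode. Distinct simple ideals commute, so these two are equal, and $x$ acts innerly on $\mathfrak a$.

One bounded problem per simple ideal now gives $s\in S$ such that $b=s^{-1}x$ centralises $S$. Finally, if $b\in N$ centralises $S$, then $b_k$ lies in the product of $A_k$ with the centre of $S_k$. That group is abelian, hence so is $B$. ∎

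**Proof of Lemma 11.**

*Sizes.* Milnor's bound gives $|H/H^0|\le\Delta^{O(d)}$. Choose orthonormal bases of the modes in which $Z$ is diagonal, and let $\mathbb T$ be the diagonal torus. Then $Z$ is the identity component of the centraliser of $\mathfrak h$ in $H\cap\mathbb T$. So it is a component of a set $Y\subseteq\mathbb T$ defined by Laurent polynomials with exponents at most $\Delta$ in absolute value.

We use a standard argument on subtori [3, Chapter 3]. Let $Z'$ be the subgroup of $\mathbb T$ defined by all equalities between such monomials that hold on $Z$. By linear independence of characters, the equations of $Y$ vanish on $Z'$. Hence $Z$ is the identity component of $Z'$, and its Lie algebra is cut out by integer equations with coefficients at most $2\Delta$ in absolute value.

The reduced echelon basis of this Lie algebra is therefore rational, of polynomial bit size. We compute it over the reals, and recover the fractions by binary search and continued fractions. Integer linear algebra then gives circles that generate $Z$, and a basis $\chi_1,\dots,\chi_l$ of the characters of $\mathbb T$ trivial on $Z$, with $l\le nd$.

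Likewise, we can recover the rational angle of a root of unity $z$ whose order has polynomial bit size. Its binary digits are read from the half circles containing $z,z^2,z^4,\dots$

*Item 1.* Process $k=1,\dots,d$ in turn. For each non-trivial value of $\pi_k$ on the current generators, set aside one generator $g$ with that value, and replace every other such $g'$ by $g^{-1}g'$. At most $Jd$ generators are set aside, and the others end up in $N$. Replace these by their factors in $B$, and diagonalise those together with $Z$.

The order of $B/Z$ is at most $|H/H^0|$ times that of the centre of $S$, hence at most $\Delta^{O(d)}$. The common kernel of $\chi_1,\dots,\chi_l$ is $Z$. So their angles identify our elements, modulo $Z$, with explicit vectors of $(\mathbb Q/\mathbb Z)^l$. A Hermite normal form gives at most $l$ integer combinations generating the same group. We compute the corresponding products by repeated squaring.

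*Item 2.* Enumerate the cosets, apply Schreier's lemma in the finite group $H/H^0$, and shorten.

*Item 3.* Let $\chi$ be the character of $V$, and let $v\ne0$. The stabiliser is $\ker\chi$.

Suppose first that $\chi$ is non-trivial on $H^0$. One of the circles $\gamma$ of $Z$ has $\chi(\gamma(z))=z^a$, where we may take $a>0$. The integer $a$ has polynomial bit size and is read from the derivative of $\chi$. An $a$-th root lets us move $v$ to $|v|$, and multiply each generator by an element of $\gamma$ so that it lies in $\ker\chi$. We have $H^0=(\ker\chi)^0\gamma(U(1))$. Hence these generators, the element $\gamma(e^{2\pi i/a})$ and the Lie algebra $\ker d\chi$ describe $\ker\chi$.

Suppose now that $\chi$ is trivial on $H^0$. The angles of its values on the generators $g_j$ give $M=|\chi(H)|$. Euclid's algorithm gives $g\in H$ with $\chi(g)=e^{2\pi i/M}$. By binary search, find the power of $g$ that moves $v$ into the sector $0\le\arg<2\pi/M$.

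Let $L$ be generated by $H^0$, $g^M$ and the elements $g_jg^{-a_j}$, where $\chi(g_j)=\chi(g)^{a_j}$. Repeatedly replace $L$ by $\langle L,gLg^{-1}\rangle$ and shorten. The chain is stationary after $\log_2|H/H^0|=O(d\log\Delta)$ rounds. Then $H=L\langle g\rangle$ and $g^M\in L\subseteq\ker\chi$, so $L=\ker\chi$.

In both cases the description does not depend on $v$. ∎

**Proof of Lemma 12.** If $V$ is reducible under $H$, the commutant gives an invariant subspace. Assume that it is irreducible. It is enough to find an orthogonal projector $P\ne0,1$ with at most $m$ conjugates under $H$. Indeed, the translates of $PV$ span $V$, and so do those of $(1-P)V$. The stabiliser of $P$ and the space $PV$ then form a splitting.

Let $N_j$ be the common kernel of $\pi_1,\dots,\pi_j$, with $N_0=H$. These groups are normal in $H$ and are computed successively by Lemma 11. Let $\mathcal C$ be the commutant of $N=N_d$ in $\operatorname{End}(V)$. If $V$ were irreducible under $N$, the central subgroup $B$ would act by scalars, and $V$ would be irreducible under $S$. So $\mathcal C\ne\mathbb C$. The group $H$ acts on $\mathcal C$ by conjugation, and $N$ acts trivially.

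*Case 1: the centre of $\mathcal C$ is non-trivial.* Then $H$ permutes the minimal central projectors transitively. Compute a system of at least two blocks on which $H$ acts primitively. Let $j\ge1$ be least such that $N_j$ fixes every block. A non-trivial normal subgroup of a primitive group is transitive, so $N_{j-1}/N_j$ is transitive on the blocks. There are thus at most $J$ of them. Let $P$ be the sum of the projectors in one block.

*Case 2: $\mathcal C$ is a full matrix algebra.* Since $V$ is irreducible under $H$, the action on $\mathcal C$ is non-trivial. Let $j\ge1$ be least such that $N_j$ acts trivially, and pick a generator $x$ of $N_{j-1}$ that does not. It acts as conjugation by a non-scalar unitary $u\in\mathcal C$, found by linear algebra. Since $x^{J!}\in N_j$, the matrix $u^{J!}$ is scalar, so $u$ has at most $J!$ eigenspaces.

For $h\in\ker\pi_j$, the commutator of $h$ and $x$ lies in $N_j$. So $huh^{-1}$ and $u$ induce the same automorphism of $\mathcal C$, and are proportional. Hence $\ker\pi_j$ permutes the eigenspaces of $u$. The projector $P$ onto one of them has at most $J\cdot J!\le m$ conjugates. ∎

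**Proof of Lemma 13.**

*Factors.* Let $\mathfrak s_1,\dots,\mathfrak s_q$ be the minimal $H$-invariant ideals of $\mathfrak s$ that act non-trivially on $V$. The kernel of the projection to a mode is $H$-invariant, so each $\mathfrak s_a$ embeds in some mode and has dimension at most $n^2$. Hence the image $\Gamma_a$ of $H$ in $\operatorname{Aut}(\mathfrak s_a)$ has at most $\kappa$ components, for a constant $\kappa$.

By irreducibility, $V\cong V_1\otimes\dots\otimes V_q$, where $V_a$ is an irreducible $\mathfrak s_a$-module of dimension at least $2$. In particular $q\le\log_2D$. We have $\operatorname{End}(V)=\bigotimes_a\operatorname{End}(V_a)$, and the $a$-th factor is the algebra generated by $\mathfrak s_a$. So we can compute these factors, and $H$ acts on the $a$-th one through $\Gamma_a$.

*The invariant.* We maintain irreducible unitary $\Gamma_a$-modules $E_a$ and a non-zero vector $u\in E=\bigotimes_aE_a$. We require the set
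$$I=\{a:\mathfrak s_a\text{ acts non-trivially on }E_a\}$$
to be non-empty. By Clifford's theorem, $E_a$ is a sum of at most $\kappa$ irreducible $\mathfrak s_a$-modules of a common dimension $\delta_a$. For $a\in I$ we have $\delta_a\ge2$. In particular, $u$ is not fixed by $S$.

Such data can be *extracted* from any $y\in\bigotimes_aR_a$ not fixed by $S$, where the $R_a$ are unitary $\Gamma_a$-modules. Decompose each $R_a$ orthogonally into irreducibles and expand the product. Some summand on which $S$ acts non-trivially carries a non-zero component of $y$. Let $E$ be the first such summand and $u$ that component. This choice is constant on the $H$-orbit of $y$.

We start by extracting from $y=vv^*$. This operator is not scalar, so by Schur's lemma it is not fixed by $S$.

*One round.* Suppose that $|I|\ge\kappa+3$. Let $L$ consist of the $\lfloor|I|/(\kappa+3)\rfloor$ indices of $I$ with the smallest $\delta_a$, ties being broken by index. Put $\delta=\max_{a\in L}\delta_a$. Let $y$ be the partial trace of $uu^*$ over the factors in $L$. It is a non-zero operator, and
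$$\operatorname{rank}y\le\prod_{a\in L}\dim E_a\le(\kappa\delta)^{|L|}\le\delta^{(\kappa+1)|L|}.$$
On the other hand, every non-zero $S$-submodule of $\bigotimes_{a\notin L}E_a$ has dimension at least
$$\prod_{a\in I\setminus L}\delta_a\ge\delta^{(\kappa+2)|L|}.$$
So the image of $y$ is not an $S$-submodule, and $y$ is not fixed by $S$. Extract from $y$, with $R_a=\operatorname{End}(E_a)$ for $a\notin L$ and $R_a=\mathbb C$ for $a\in L$. The new set $I$ is contained in $I\setminus L$.

We stop when $|I|\le\kappa+2$. Let $\varphi$ be the composite of all the maps applied. It is equivariant, it depends only on the orbit of $v$, and $\varphi(v)=u$. This proves item 1.

*Sizes.* Put $\gamma=1-1/(2\kappa+6)$. After $t$ rounds we have $1\le|I|\le\gamma^tq$, so $2^t\le q^{O(1)}$.

On $V_a$, the eigenvalues of a coroot of $\mathfrak s_a$ are integers of absolute value less than $\dim V_a$. Passing to endomorphisms at most doubles this bound. After $t$ rounds, the bound on $E_a$ is therefore $2^{t+1}\dim V_a$. There are at most $n^2$ positive roots, so Weyl's dimension formula gives $\delta_a\le(2^{t+1}\dim V_a)^{n^2}$. Since $\delta_a=1$ outside $I$,
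$$\dim E\le\kappa^q\prod_{a\in I}(2^{t+1}\dim V_a)^{n^2}\le\kappa^q\,2^{\,n^2(t+1)\gamma^tq}\,D^{n^2}=D^{O(1)},$$
because $(t+1)\gamma^t$ is bounded. Each round works in dimension at most $(\dim E)^2$, so the construction takes polynomial time. Each $E_a$ has degree $2^{t+1}\Delta$, so $E$ has degree $q2^{t+1}\Delta$. This proves item 2.

*Canonising in $E$.* The ideal $\mathfrak a=\bigoplus_{a\in I}\mathfrak s_a$ now has bounded dimension. Let $S_{\mathfrak a}$ be the corresponding connected normal subgroup of $H$. Let $H_1$ consist of the elements that act innerly on every $\mathfrak s_a$. Its index is at most $\kappa^q=D^{O(1)}$, and membership is decided by $q$ bounded problems. By branching, it suffices to canonise under $H_1$.

Multiply each generator of $H_1$ by an element of $S_{\mathfrak a}$ so that it centralises $\mathfrak a$. Let $R$ be generated by these elements and by the connected centraliser of $\mathfrak a$ in $H^0$. Then $H_1=S_{\mathfrak a}R$. The group $R$ acts trivially on $E_a$ for $a\in I$, and all of $H_1$ does so for $a\notin I$. Hence, for $w\in E$,
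$$H_1w=S_{\mathfrak a}w\qquad\text{and}\qquad\operatorname{Stab}_{H_1}(w)=\operatorname{Stab}_{S_{\mathfrak a}}(w)\,R.$$

Parametrise $S_{\mathfrak a}$ as $s(\theta)$. Minimising one real coordinate after another, by bounded problems, gives the lexicographically least point $w^*$ of the compact orbit and an element that reaches it. Then find a point $\theta$ in each component of $\{\theta:s(\theta)w^*=w^*\}$. The elements $s(\theta)$ meet every component of $\operatorname{Stab}_{S_{\mathfrak a}}(w^*)$. Together with the modified generators and the Lie algebra $\{X\in\mathfrak h:Xw^*=0\}$, they describe $\operatorname{Stab}_{H_1}(w^*)$. This description depends on $w$ only through $w^*$, which proves item 3. ∎

## Appendix D: Proof of Corollary 18

Enlarge $F$ to contain the $e$-th roots of unity. For every $g\in G$ with $gT\ne T'$, fix a non-zero entry of $gT-T'$. Do the same for $gT\neq T$, for $gT'\ne T'$, and for pairs of distinct matrices in each $G_k$. For equivalence up to a scalar, also fix a non-zero entry of each non-zero input tensor, and a non-zero $2\times2$ minor of each linearly independent pair $gT,T'$.

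These numbers have polynomial bit size, and there are $2^{O(d)}$ of them. So at most $2^{O(d)}$ times a polynomial number of primes divide the numerator of one of their norms, or a denominator in the input or the fixed data. A random prime $p$ with a large enough polynomial number of bits avoids all of them with high probability.

Reduce modulo a prime ideal above $p$, found by factoring a fixed defining polynomial of $F$ modulo $p$. The groups $G_k$ embed in their reductions. An element of $G$ satisfies one of the relations in question after reduction exactly when it did before. The polynomial $t^e-1$ splits in the residue field, with known roots. Given these roots, the operation count of Theorem 16 does not depend on the field, and each operation costs $(\log p)^{O(1)}$ bit operations. ∎
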